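# A short proof of isolation robustness for univariate mixture clustering with the BIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Hennig's theorem on the isolation robustness of mixture clustering is given a short and self-contained proof. The setting is his: one-dimensional data, location-scale mixtures of a continuous, positive, symmetric and unimodal density $f$ with scales at least $\sigma_0>0$, an optional uniform noise component on the range of the data, and the number of components chosen by the BIC. The proof rests on two observations:

- since the BIC cannot be improved by inserting or deleting one component, every observation has a mixture term of a certain minimum height,
- a unimodal term of mass at most one cannot keep this height across a long gap.

No result on the geometry of mixture likelihoods and no limit argument is needed. The threshold is explicit: in a data set of $n$ points, a cluster with isolation above $2e\sigma_0(n+g)^{7/2}/f(0)$ loses no point to another part of the data or to the noise when $g$ arbitrary points are added. As in the original proof, the threshold depends on $n$. This is shown to be unavoidable.

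**AMS subject classification:** Primary 62F35; secondary 62H30.

**Keywords:** isolation robustness, model-based cluster analysis, information criteria, noise component, cluster diameter

## 1 Introduction

One observation can destroy an obvious clustering. Take 25 standard normal quantiles together with a copy shifted by 5. A mixture of two normal distributions finds the two groups. If a point is added at about 15.2, one component is spent on it and the groups are merged (Hennig, 2004a, Example 4.8). A wider gap between the groups does not help, because the outlier can be moved further out as well.

Failures of this kind under a fixed number of clusters have been studied by García-Escudero and Gordaliza (1999) and Hennig (2004a). Surveys are given by García-Escudero et al. (2015) and Hennig (2023). Hennig (2004b) called a method *isolation robust* if a wide enough gap protects a cluster against being merged, wherever the added points lie. That paper examines several methods, and its central positive result, Theorem 4.2, says that mixture clustering with the BIC has this property. (A journal version is Hennig, 2008. All numbers quoted here refer to the preprint.)

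The original argument, which is the only one known to me, compares the fitted mixture with a mixture that has one component per observation. It bounds the number of fitted components by a theorem on the support of maximum likelihood mixing distributions (Lindsay, 1995, p. 22). It then lets the gap tend to infinity to reach a contradiction, and finally argues once more to deal with the noise.

The aim of the present paper is a more direct proof of this theorem. A single inequality, which only restates that the fit is optimal, is used twice:

- Inserting a component at an observation shows that the fitted density is not small there.
- Deleting a component shows that the fitted density has few terms.

So one term is large at each observation, and the area of a rectangle bounds the diameter of every cluster. The insertion is a familiar device from nonparametric maximum likelihood (Lindsay, 1983), and I take it from Jiang and Zhang (2009, Section 4), who use it to bound a fitted normal location mixture from below at the data. That an information criterion removes components of negligible weight is noted informally in Hennig (2004a, Section 3). The contribution here is to combine the two moves into a proof of isolation robustness.

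Section 2 recalls the robustness concept. Section 3 defines the methods and states the results, which are discussed in Section 4 and proved in Section 5.

## 2 Robustness concepts

A data set $\mathbf x_n=\{x_1,\dots,x_n\}$ consists of real numbers, where points with different indices count as different even if their values agree. A clustering method $E$ assigns to it a collection $E_n(\mathbf x_n)$ of nonempty subsets. Let $\mathbf x_{n+g}$ arise by adding $g$ points. The nonempty intersections of its clusters with $\mathbf x_n$ form the *induced clustering* $E_n^*(\mathbf x_{n+g})$. The *isolation* of a nonempty proper subset $C$ of $\mathbf x_n$ is

$$i(C)=\min\{|x-y|:\ x\in C,\ y\in\mathbf x_n\setminus C\}.$$

**Definition 2.1** *$E$ is **isolation robust** (of type (a)) if for all $n$ and $g$ there is a finite threshold such that, for every $\mathbf x_n$, every $C\in E_n(\mathbf x_n)$ whose isolation exceeds the threshold, and every choice of $g$ added points,*

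$$\text{each } D\in E_n^*(\mathbf x_{n+g}) \text{ lies in } C \text{ or in } \mathbf x_n\setminus C,\ \text{ and at least one lies in } C.\tag{2.1}$$

**Remark 2.2** Definition 2.5 of Hennig (2004b) lets the threshold depend on $|C|$, on the distances within $C$, and on $g$. It does not list $n$, but the proof of Theorem 4.2 there is explicitly carried out for given $n$. Definition 2.1 states what that proof establishes. The literal reading, with one threshold for all $n$, would make the theorem false (Proposition 3.3).

## 3 Mixture models

### 3.1 Definition of methods

Let $f$ be a continuous, positive probability density that is symmetric about 0 and nonincreasing on $[0,\infty)$. Normal and $t$-densities are examples. Fix $\sigma_0>0$ and write

$$f_{a,\sigma}(x)=\frac1\sigma f\Big(\frac{x-a}{\sigma}\Big),\qquad h=\frac{f(0)}{\sigma_0}.$$

Consider a data set $\mathbf x_N$ with range $R=\max_i x_i-\min_i x_i>0$, and let $u$ be the uniform density on $[\min_i x_i,\max_i x_i]$. A mixture with $k\ge1$ components is a sum of *terms*

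$$p=p_0+p_1+\dots+p_k,\qquad p_0=\pi_0u,\qquad p_j=\pi_jf_{a_j,\sigma_j}\quad(j\ge1),\tag{3.1}$$

with $\sigma_j\ge\sigma_0$ and nonnegative weights $\pi_j$ that sum to 1. The weight of the noise term $p_0$ (Banfield and Raftery, 1993) is either estimated or fixed at 0. Both versions are treated together.

For a function $q\ge0$ put $L(q)=\prod_{i=1}^Nq(x_i)$. The BIC (Schwarz, 1978) of $p$ is $2\log L(p)-3k\log N$ with noise. Without noise it is larger by the constant $\log N$. In both versions, therefore, the fitted mixture maximizes

$$\lambda^{-k}L(p),\qquad\text{where }\lambda=N^{3/2}>2,\tag{3.2}$$

over $k$ and all parameters. Any maximizer may be taken.

An observation $z$ is *noise* if $p_0(z)\ge p_j(z)$ for all $j$. Otherwise it is assigned to an index $j\ge1$ that maximizes $p_j(z)$, with any rule for ties. Observations with the same index form a cluster. The resulting method is denoted by $E$.

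### 3.2 Robustness results

**Theorem 3.1** *Let $E$ be the method of Section 3.1, with or without noise, and let*

$$v(N)=\frac{2e\,\sigma_0}{f(0)}\,N^{7/2}.$$

a) *In a data set of $N$ points with range $R>0$, every cluster has diameter at most $v(N)$. If $R>v(N)$, no point is noise.*

b) *If $i(C)>v(n+g)$, then $C$ is a union of clusters of $E_n^*(\mathbf x_{n+g})$, wherever the $g$ added points lie. In particular, $E$ is isolation robust in the sense of Definition 2.1.*

Part b) contains Theorem 4.2 of Hennig (2004b), including its assertion that the threshold does not involve the distances within $C$. The set $C$ need not even be a cluster of the original data.

**Remark 3.2** The proof uses the value of $\lambda$ only through $\lambda>2$, and it gives the threshold $2eN^2\lambda/h$. For the AIC (Akaike, 1974), where $\lambda=e^3$, this is $2e^4N^2/h$.

The proof also shows that a mixture with $k\ge2N$ and positive likelihood is improved by deleting a component. For each fixed $k$ the likelihood attains its maximum (Hennig, 2004a, Corollary 2.3), so Lindsay's theorem is not needed for the existence of a maximizer of (3.2) either.

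The next result shows that $n$ cannot be removed from the threshold. It plays no part in the proof of Theorem 3.1.

**Proposition 3.3** *Let $E$ be as in Theorem 3.1, with a rule for ties that treats coinciding points alike. For every $g\ge1$ and every $d>v(2)$ there are an $n$, a data set $\mathbf x_n$ with a one-point cluster $C$ of isolation $d$, and $g$ added points for which (2.1) fails.*

## 4 Discussion

Isolation robustness appears here as a consequence of a simpler fact: the method never forms very wide clusters. Since this holds for every data set, the proof does not have to relate the fits before and after the addition of points. Nor does it have to distinguish added points from original ones.

The threshold is conservative, and the exponent $7/2$ is not claimed to be optimal. For normal components with $\sigma_0=0.025$, $n=50$ and $g=1$, it is about $3.2\times10^5$, far more than the gap in the example of Section 1. The comparison with one component per observation, made explicit in Remark 5.1, gives about $3\times10^{216}$. As with the original theorem, nothing is said about a cluster being split into parts.

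## 5 Appendix: Proofs

**Proof of Theorem 3.1:** Let $p$ maximize (3.2) and have $k$ components. Then $L(p)>0$, because $f>0$. Let $q$ be of the form (3.1) with $l\ge1$ components, except that its weights sum to some $s\geq 0$. If $s>0$, then $q/s$ competes with $p$ in (3.2), so

$$L(q)\le s^N\lambda^{l-k}L(p).\tag{5.1}$$

For $s=0$ this is trivial.

*Step 1: insertion.* For an observation $z$, take $q=p+\frac1Nf_{z,\sigma_0}$. Then $q\ge p$ and $q(z)\ge h/N$, so (5.1) gives

$$\frac{h}{Np(z)}\le\frac{L(q)}{L(p)}\le\Big(1+\frac1N\Big)^N\lambda\le e\lambda .$$

Thus $p(z)\ge h/(eN\lambda)$.

*Step 2: deletion.* We show $k<2N$, and may assume $k\ge2$. Multiply out $L(p)=\prod_i\sum_jp_j(x_i)$. The products in which the index $j$ does not occur add up to $L(p-p_j)$. Each product has $N$ factors, so it omits at least $k-N$ of the indices $1,\dots,k$. By (5.1) with $q=p-p_j$,

$$(k-N)L(p)\le\sum_{j=1}^kL(p-p_j)\le\frac k\lambda L(p)<\frac k2L(p).$$

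Hence $k<2N$, and $p$ has at most $2N$ terms. Together with Step 1, every observation $z$ satisfies

$$\max_{0\le j\le k}p_j(z)\ \ge\ c:=\frac{h}{2eN^2\lambda}=\frac1{v(N)}.\tag{5.2}$$

*Step 3: area.* If $x\le y$ lie in cluster $j$, then $p_j\ge c$ at both points. By unimodality, $p_j\ge c$ on all of $[x,y]$, so $c(y-x)\le\int p_j\le1$. If $z$ is noise, then $c\le p_0(z)\le1/R$. This proves a).

For b), apply a) to $\mathbf x_{n+g}$. Its range is at least $i(C)>v(n+g)$, so every point of $C$ lies in a cluster. That cluster has diameter less than $i(C)$ and therefore contains no point of $\mathbf x_n\setminus C$. $\square$

**Remark 5.1** If only a finite threshold is wanted, Steps 1 and 2 can be replaced by one line, using Hennig's competitor $q=\frac1N\sum_if_{x_i,\sigma_0}$. Suppose $R>1/h$, so that $p\le h$. For an observation $z$, put $w=\max_jp_j(z)$. Since $k+1\le\lambda^k$, (5.1) gives

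$$(h/N)^N\le L(q)\le\lambda^{N-k}(k+1)\,w\,h^{N-1}\le\lambda^Nw\,h^{N-1}.$$

So Step 3 applies with $c=h(N\lambda)^{-N}$, and no bound on $k$ is needed at all. This yields b) with the threshold $N^{5N/2}/h$, where $N=n+g$. (An isolation above this value ensures $R>1/h$.)

**Proof of Proposition 3.3:** Let $\mathbf y_N$ consist of $N-1$ points at 0 and one point at $d$. By Theorem 3.1 a), $\{d\}$ is a cluster of $\mathbf y_2$.

Now let $p$ be the fit to $\mathbf y_N$, with $k$ components. As $d>v(2)>2/h$, we have $p\le h$. Put $b=f_{0,\sigma_0}(d)>0$. Then (5.1) with $q=f_{0,\sigma_0}$ gives

$$b\,h^{N-1}\le\lambda^{1-k}L(p).$$

If $k\ge2$, this implies $b\le hN^{-3/2}$. If $k=1$ and the zeros are noise, then $p(0)\le2/d$, and it implies $b\le h\,(2/(hd))^{N-1}$. Both bounds tend to 0 as $N\to\infty$. For large $N$, therefore, there is exactly one cluster and it contains the zeros.

Consequently there is an $n\in\{2,2+g,2+2g,\dots\}$ such that $C=\{d\}$ is a cluster of $\mathbf y_n$ but not of $\mathbf y_{n+g}$. It has isolation $d$. After the addition of $g$ zeros, the point $d$ is noise or shares its cluster with all the zeros. In either case no induced cluster lies in $C$. $\square$
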